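# Learning Dynamical Systems with Few Unsafe Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that must certify each experiment as safe under all plausible models cannot begin if no initial condition is safe under all of them. We ask how many unsafe experiments are then needed to identify a linear dynamical system. We assume that the uncertainty set is convex and that each of its members, taken alone, has an initial condition that is safe with margin $\delta$. The answer has a bound independent of the dimension. If the safety region has radius $R$ and the uncertainty set has radius $\gamma$ in the Schatten $p$-norm, $2\le p\le\infty$, then the optimal worst-case number of unsafe experiments for a deterministic learner is $\Theta\big((\gamma R/\delta)^{2p/(p+2)}\big)$. This is linear for the Frobenius norm and quadratic for the spectral norm, where the lower bound also covers randomized learners. The upper bound is attained by semidefinite programming, for trajectories of any fixed length. The algorithm also finds certified initial conditions in the presence of a bounded nonlinearity.

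## 1. Introduction and Problem Formulation

Safe exploration learns a system by enlarging a set of experiments that are known to be harmless, and so it needs somewhere to start. When a machine must operate away from its equilibrium and its model is rough, every plausible model may have a good initial condition while no initial condition is good for all of them. Some experiments must then be run without a guarantee. How many?

We work in the framework of Ahmadi, Chaudhry, Sindhwani, and Tu (2020). The system is
$$x_{t+1}=A_\star x_t,$$
where the unknown matrix $A_\star$ lies in a known polytope $U_0\subset\mathbb R^{n\times n}$. The safety region is a polytope
$$S=\{x\in\mathbb R^n\mid h_i^\top x\le b_i,\ i=1,\dots,r\},\qquad \|h_i\|=1,$$
on which $\|x\|\le R$. A *measurement* at $x\in S$ reveals $A_\star x,\dots,A_\star^Tx$. Let $U_k$ be the set of matrices in $U_0$ that agree with the first $k$ measurements, and put
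$$S^T(A):=\{x\in S\mid A^tx\in S,\ t=1,\dots,T\},\qquad S^T_k:=\bigcap_{A\in U_k}S^T(A).$$
A *learner* chooses points $x_1,x_2,\ldots\in S$ sequentially until $U_k$ is a singleton. We call its $k$-th measurement

1. **uncertified** if $x_k\notin S^T_{k-1}$,
2. **unsafe** if $x_k\notin S^T(A_\star)$.

Every unsafe measurement is uncertified. Our upper bounds count uncertified measurements, and our lower bounds count unsafe ones.

Safe learning in the sense of Ahmadi et al. permits no uncertified measurement. It therefore needs one point that is safe for every model. We exchange these two quantifiers. For $\delta>0$, let $S_{-\delta}:=\{x\mid h_i^\top x\le b_i-\delta\ \forall i\}$ be the set of centers of balls of radius $\delta$ in $S$.

**Definition 1 (Viability).** A matrix $A$ is *$(T,\delta)$-viable* if some $x\in S$ satisfies $A^tx\in S_{-\delta}$ for $t=1,\dots,T$. A set of matrices is $(T,\delta)$-viable if each of its members is.

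Viability says that we could operate the system safely if we were told which system it is. It allows $S^T_0$ to be empty.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|A\|_p$ for the $\ell_p$-norm of the singular values of $A$. Thus $\|A\|_\infty$ is the spectral norm and $\|A\|_1$ is the nuclear norm. Fix $p\in[2,\infty]$, and suppose that $\|A-A_0\|_p\le\gamma$ on $U_0$ for a nominal matrix $A_0$ and some $\gamma>0$. Define $\kappa$ and $\theta\in[1,2]$ by
$$\kappa:=\frac{\gamma R}{\delta},\qquad \frac1\theta:=\frac12+\frac1p .$$

Our main contribution is to show that exchanging the quantifiers costs $\Theta(\kappa^\theta)$ unsafe measurements. For $T=1$ and viable $U_0$, Algorithm 1 recovers $A_\star$ from at most $n$ measurements, of which at most $\lceil(3\kappa)^\theta\rceil$ are uncertified (Theorem 5). For longer trajectories the exponent is the same, and the measurements are still found by semidefinite programming (Theorem 3).

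No deterministic learner achieves a better rate, for any $p$ and $T$ (Theorem 9). For $p=\infty$, no randomized learner does (Theorem 11). Without adaptivity, convexity, or viability, $\Omega(n)$ unsafe measurements can be necessary at constant $\kappa$ (Proposition 12). Theorem 13 treats nonlinear systems. We leave open the randomized rate for $p<\infty$ and the optimal dependence on $T$.

## 2. Related Work

Closest to this paper are Ahmadi et al. (2020, 2023), who decide whether one-step safe learning is possible and show that $n$ measurements then suffice. Our question starts where their algorithm reports impossibility. Lu et al. (2017) explore a linear system from a known safe action. Castellano et al. (2021) bound the exposure to unsafe events in finite bandits and Markov decision processes.

Ho et al. (2021) assume, as we do, that each candidate model can be handled with a margin, and they bound the number of mistakes of an online controller. Their setting is more general, with nonlinear dynamics and no resets. Their bounds involve a packing number or the competitive ratio of convex body chasing, both of which grow with the dimension. In our setting with $T=1$, the classical perceptron argument gives a dimension-free bound for the Frobenius norm. One always trusts the consistent model nearest to $A_0$, and each failure raises its squared distance from $A_0$ by at least $\delta^2/R^2$. This yields $\kappa^2$ failures, whereas we show that the right order is $\kappa$.

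A one-step measurement is a matrix–vector product without access to the transpose; see Halikias et al. (2026) for this model. Dereziński et al. (2026) prove that solving a linear system can take $\Omega(n)$ such products, even for an orthogonal matrix. Our results show that a convex viable prior removes this dependence on $n$. With access to the transpose, Karmarkar et al. (2026) solve matrix games in $\tilde O(\varepsilon^{-2/3})$ products.

Several of our tools are borrowed. Viability is the condition in the approachability theorem of Blackwell (1956), and for $T=1$ and $p=\infty$ our upper bound is essentially his argument. The faster rates come from coupling it with a Kaczmarz, or LMS, update of a model. The inequality we use for that update is the one behind Hassibi et al. (1996). Karmarkar et al. (2026) also charge unproductive queries to the improvement of a model in Frobenius norm.

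Our lower bounds use the resisting oracles of Nemirovski and Yudin (1983) and truncated likelihood ratios as in Simchowitz et al. (2018). Klein and Young (2015) prove a quadratic lower bound for Dantzig–Wolfe methods, which use a different oracle. The new difficulty here is that every convex combination of the hard instances must remain viable.

## 3. Learning Linear Systems with Few Unsafe Measurements

Our plan is to make measurements whose errors cancel, so that their average is safe. Let $Z$ be the polytope of pairs
$$X=[\xi_0,\dots,\xi_{T-1}],\qquad Y=[\xi_1,\dots,\xi_T],\qquad \xi_0\in S,\quad \xi_1,\dots,\xi_T\in S_{-\delta}.$$
Then $A$ is $(T,\delta)$-viable exactly when $AX=Y$ for some $(X,Y)\in Z$. On $Z$ we have $\|X\|\le\rho:=R\sqrt T$. For $T=1$, the pair $(X,Y)$ is an initial state and a target for its successor.

Let $U$ denote the current uncertainty set. Agreement with an observed trajectory is a linear condition on $A$, so we may write
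$$U=\{A\mid \langle V_j,A\rangle\le v_j,\ j=1,\dots,s\}.$$
We keep the sum $D\in\mathbb R^{n\times T}$ of the past errors $A_\star X-Y$, and a model $B\in\mathbb R^{n\times n}$. For a parameter $\beta>0$, define
$$\tilde U:=\{(A,F)\mid A\in U,\ \|A-F\|_\infty\le\beta\},$$
$$L(X,Y;A,F):=2\langle D,AX-Y\rangle+2\|FX-Y\|^2-2\rho^2\|F-B\|^2 .$$
The surrogate $F$ lets the model ignore errors of spectral norm at most $\beta$. We choose the next measurements by solving
$$\text{find }(X,Y)\in Z\quad\text{s.t.}\quad L(X,Y;A,F)\le2\beta^2\rho^2\quad\forall (A,F)\in\tilde U. \tag{1}$$

**Lemma 2.** *If $U$ is $(T,\delta)$-viable, then problem (1) is feasible.*

*Proof.* The function $L$ is convex in $(X,Y)$. It is concave in $(A,F)$ because $\|FX\|\le\rho\|F\|$. The sets $Z$ and $\tilde U$ are nonempty, compact, and convex, so the minimax theorem gives $\min_Z\max_{\tilde U}L=\max_{\tilde U}\min_ZL$. Given $(A,F)\in\tilde U$, take $(X,Y)\in Z$ with $AX=Y$. Then $L\le2\|(F-A)X\|^2\le2\beta^2\rho^2$. ∎

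### 3.1. Reformulation via Duality

**Theorem 3.** *The feasible set of (1) is a projection of the feasible set of a semidefinite program of size polynomial in $n,T,r,s$.*

*Proof.* Fix $(X,Y)\in Z$ and consider the concave problem of maximizing $L$ over $\tilde U$. Its value is finite, and its only nonaffine constraint holds strictly at the feasible point $(A_\star,A_\star)$. Hence strong duality holds and the dual is attained (Rockafellar, 1970, Theorem 28.2).

Introduce multipliers $\mu\ge0$ for the inequalities of $U$ and $\lambda\ge0$ for the norm constraint, and put $W:=2DX^\top-\sum_j\mu_jV_j$. After the substitution $A=F+H$, the terms of the Lagrangian that involve $H$ are $\langle W,H\rangle-\lambda\|H\|_\infty$. Their supremum is $0$ if $\|W\|_1\le\lambda$ and $+\infty$ otherwise. So $(X,Y)$ solves (1) if and only if there are $\mu\ge0$ and $\lambda\ge\|W\|_1$ such that, for all $F$,
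$$2\|FX-Y\|^2\le2\beta^2\rho^2+2\rho^2\|F-B\|^2-\langle W,F\rangle+2\langle D,Y\rangle-\mu^\top v-\beta\lambda. \tag{2}$$

Let $\zeta=(\operatorname{vec}F,1)$. The right side of (2) equals $\zeta^\top Q\zeta$, where $Q$ is symmetric and affine in $(X,Y,\mu,\lambda)$. Also $\operatorname{vec}(FX-Y)=P\zeta$, where $P$ is linear in $(X,Y)$. Thus (2) holds for all $F$ if and only if $Q-2P^\top P\succeq0$, that is,
$$\begin{bmatrix}Q&P^\top\\P&\tfrac12I\end{bmatrix}\succeq0 .$$
The remaining constraint $\|W\|_1\le\lambda$ has a standard semidefinite representation. ∎

### 3.2. An Algorithm for Learning with Few Unsafe Measurements

Let $\mathcal V$ be the span of the states whose successors have been observed. All matrices in $U$ agree with $A_\star$ on $\mathcal V$. We *skip* a measurement at $x$ whenever $x,A_\star x,\dots,A_\star^{T-1}x\in\mathcal V$. This can be checked from the data, and in that case the outcome is already known. Let $\Lambda\ge1$ be any bound on $\|A\|_\infty$ over $U_0$.

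> **Algorithm 1.**
> **Input:** $S$, $U_0$, $A_0$, $T$, $\delta$, a scalar $\beta>0$, and an integer $K\ge1$.
>
> 1. Set $D\gets0$ and $B\gets A_0$.
> 2. For $\ell=1,\dots,K$:
>    - (a) Find a solution $(X_\ell,Y_\ell)$ of (1). If there is none, **return** "$U$ is not viable."
>    - (b) Find a maximizer $(\hat A,\hat F)$ of $L(X_\ell,Y_\ell;\cdot,\cdot)$ over $\tilde U$.
>    - (c) Obtain $A_\star X_\ell$ by measuring at each column of $X_\ell$.
>    - (d) Set $D\gets D+A_\star X_\ell-Y_\ell$ and $B\gets\hat F+\rho^{-2}(A_\star X_\ell-\hat FX_\ell)X_\ell^\top$.
> 3. Measure at the first column $\bar x$ of $\frac1K\sum_\ell X_\ell$.
> 4. Take a basis $c_1,\dots,c_n\in S$ of $\mathbb R^n$ and let $\varepsilon=\delta/(40R\Lambda^T)$. Measure at $(1-\varepsilon)\bar x+\varepsilon c_i$ for each $i$.
> 5. **Return** the unique consistent matrix.

Step 2(b) maximizes a concave quadratic function under linear and spectral norm constraints, so it is also a semidefinite program. We work in exact arithmetic throughout. If step 4 is reached, then $Z\neq\emptyset$ and $S$ contains a ball of radius $\delta$. Hence the basis exists and $\varepsilon<1$.

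The analysis uses a potential in which a large error is paid for by an improvement of the model.

**Lemma 4.** *Let $F_\star$ satisfy $\|A_\star-F_\star\|_\infty\le\beta$. From any values of $D$ and $B$, one pass through steps 2(a)–(d) increases*
$$\Phi:=\|D\|^2+2\rho^2\|F_\star-B\|^2$$
*by at most $6\beta^2\rho^2$.*

*Proof.* Drop the index $\ell$, and let $D',B'$ be the updated values. Put
$$E=A_\star X-Y,\qquad H=(A_\star-F_\star)X,\qquad \Delta=F_\star-\hat F.$$
Then $\|H\|\le\beta\rho$ and $F_\star X-Y=E-H$.

Expand the quadratic function $L(X,Y;\cdot,\cdot)$ about its maximizer $(\hat A,\hat F)$, and evaluate it at $(A_\star,F_\star)\in\tilde U$. The constant term is at most $2\beta^2\rho^2$ by (1). The linear term is nonpositive by optimality over the convex set $\tilde U$. Therefore
$$2\langle D,E\rangle+2\|E-H\|^2-2\rho^2\|F_\star-B\|^2\le2\beta^2\rho^2+2\|\Delta X\|^2-2\rho^2\|\Delta\|^2. \tag{3}$$
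Next, $F_\star-B'=\Delta-\rho^{-2}(\Delta X+H)X^\top$. Since $\|X\|\le\rho$,
$$\begin{aligned}\rho^2\|F_\star-B'\|^2&\le\rho^2\|\Delta\|^2-2\langle\Delta X,\Delta X+H\rangle+\|\Delta X+H\|^2\\&=\rho^2\|\Delta\|^2-\|\Delta X\|^2+\|H\|^2.\end{aligned} \tag{4}$$
Finally,
$$\|D'\|^2-\|D\|^2=2\langle D,E\rangle+\|E\|^2\le2\langle D,E\rangle+2\|E-H\|^2+2\|H\|^2. \tag{5}$$
Adding (3), (5), and twice (4) shows that $\Phi$ increases by at most $2\beta^2\rho^2+4\|H\|^2\le6\beta^2\rho^2$. ∎

We can now state the upper bound. Its norm assumptions concern only the true matrix.

**Theorem 5.** *Suppose that $\|A_\star-A_0\|_p\le\gamma$ and $\sum_{j=0}^{T-1}\|A_\star^j\|_\infty^2\le M^2$. Run Algorithm 1 with*
$$K=\big\lceil(3M\sqrt T\,\kappa)^\theta\big\rceil,\qquad\beta=\gamma K^{-1/p}.$$
*The algorithm either returns $A_\star$ or correctly reports that some matrix in $U_0$ consistent with the data is not $(T,\delta)$-viable. It makes at most $n$ measurements, of which at most $TK+1$ are uncertified. For $T=1$ one can take $M=1$, and at most $\lceil(3\kappa)^\theta\rceil$ measurements are uncertified.*

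*Proof.* A report in step 2(a) is correct by Lemma 2. Every measurement that is not skipped increases $\dim\mathcal V$, so there are at most $n$. Steps 2 and 3 make at most $TK+1$ measurements. When $T=1$, step 3 is skipped because $\bar x\in\mathcal V$. After step 4, the space $\mathcal V$ contains $\bar x$ and hence every $c_i$, so $A_\star$ is determined. It remains to show that the measurements in step 4 are certified.

Let $F_\star-A_0$ be the truncation of the singular value decomposition of $A_\star-A_0$ to its $\min\{K,n\}$ largest singular values. Each discarded singular value is at most $\gamma K^{-1/p}$, so $\|A_\star-F_\star\|_\infty\le\beta$. By Hölder's inequality,
$$\|F_\star-A_0\|^2\le K^{1-2/p}\gamma^2=K\beta^2.$$
Thus $\Phi\le2K\beta^2\rho^2$ initially, and Lemma 4 gives $\Phi\le8K\beta^2\rho^2$ after step 2. At that point,
$$\frac{\|D\|}K\le\sqrt8\,\gamma\rho K^{-1/\theta}\le\frac{\sqrt8}3\cdot\frac\delta M. \tag{6}$$

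The average of the pairs $(X_\ell,Y_\ell)$ lies in $Z$. Call its points $\bar\xi_0=\bar x,\bar\xi_1,\dots,\bar\xi_T$. The columns of $D/K$ are $d_j=A_\star\bar\xi_j-\bar\xi_{j+1}$, and
$$A_\star^t\bar x-\bar\xi_t=\sum_{j=0}^{t-1}A_\star^{t-1-j}d_j,\qquad t=1,\dots,T.$$
By Cauchy–Schwarz and (6), this vector has norm at most $\frac{\sqrt8}3\delta<\frac{19}{20}\delta$.

After step 3, every consistent matrix $A$ satisfies $A^t\bar x=A_\star^t\bar x$ for $t\le T$. For $x=(1-\varepsilon)\bar x+\varepsilon c_i\in S$, it follows that
$$\|A^tx-\bar\xi_t\|<2\varepsilon R\Lambda^T+\tfrac{19}{20}\delta=\delta .$$
Since $\bar\xi_t\in S_{-\delta}$, we conclude that $A^tx\in S$. ∎

### 3.3. Example

Let $\mathbb B$ denote the Euclidean unit ball of the appropriate dimension. Consider a state $(u,y)\in\mathbb R^m\times\mathbb R^m$ and dynamics $(u,y)\mapsto(0,(\frac52I+H)u)$. All we know about $H$ is that its absolute row and column sums are at most $\frac32$, which implies $\|H\|_\infty\le\frac32$. Let $S=P_1\times(e_1+P_2)$ for polytopes $\mathbb B\subseteq P_1\subseteq2\mathbb B$ and $\frac14\mathbb B\subseteq P_2\subseteq\frac12\mathbb B$.

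Both $I$ and $4I$ are possible gains. A certified first measurement would need $u_1\ge\frac12$ and $4u_1\le\frac32$, so safe learning is impossible.

However, each possible gain has an inverse of norm at most one, and so maps some $u\in\mathbb B$ to $e_1$. The uncertainty set is therefore $(1,\frac14)$-viable. With $p=\infty$, $\gamma=\frac32$, and $R=\frac52$, Theorem 5 gives at most $45^2$ uncertified measurements for every $m$.

## 4. Lower Bounds for Linear Systems

### 4.1. A Convex Family of Hard Systems

We hide a chain of directions $g_1,g_2,\ldots$ that can only be discovered one at a time. A safe state must spread its weight over many links of the chain. Extra coordinates $w_k$ make mixtures of chains viable, but are of no use against a single chain.

Fix $N\ge1$, and let $J=121N$ and $\alpha=J^{-1/2}$. Let $\Gamma\subset\mathbb R^m$ be a compact set of unit vectors such that
$$\langle g,g'\rangle\ge-\tfrac14\qquad\forall g,g'\in\Gamma, \tag{7}$$
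and fix $g_0\in\Gamma$. A state is $x=(u,w,z,y)$, where $y\in\mathbb R$ and
$$u=(u_0,\dots,u_{J-1}),\qquad w=(w_1,\dots,w_J),\qquad z=(z_1,\dots,z_J)$$
have blocks in $\mathbb R^m$. Thus $n=3Jm+1$. By convention, $u_J=0$.

For $g=(g_1,\dots,g_J)\in\Gamma^J$, put $t_k=\langle g_k,u_k\rangle$ and define the linear map $C_g:(u,w)\mapsto(z',y')$ by
$$z'_k=t_{k-1}g_k+(I-g_kg_k^\top)w_k,\qquad y'=\alpha\sum_{k=0}^{J-1}t_k. \tag{8}$$
Let $\mathcal C_0$ be the convex hull of the maps $C_g$. Let $\mathcal C\supseteq\mathcal C_0$ be a polytope whose points are all within $\alpha/90$ of $\mathcal C_0$ in the norm $\|\cdot\|_p$. Define
$$A_C(u,w,z,y):=(u,w,C(u,w)),\qquad U_0:=\{A_C\mid C\in\mathcal C\},$$
$$S:=P_1\times P_2\times[\tfrac\alpha2,\tfrac{3\alpha}2].$$
Here $7\mathbb B\subseteq P_1\subseteq8\mathbb B$ is a polytope in $(u,w)$-space, and $\frac52\alpha\mathbb B\subseteq P_2\subseteq3\alpha\mathbb B$ is a polytope in $z$-space.

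Since $A_C^2=A_C$, neither the safety of a measurement nor the information it gives depends on $T$.

**Lemma 6.** *For every $T$, the set $U_0$ is $(T,\alpha/3)$-viable. One can take $R=9$ and $\gamma=2J^{1/p}$, so that $\kappa=54\,(121N)^{1/\theta}$.*

*Proof.* On $S$ we have $\|x\|^2\le64+\frac{45}4\alpha^2<81$. Let $C_0(u,w)=(w,0)$ and $A_0=A_{C_0}$. The map $C_g-C_0$ has outputs $(t_{k-1}-\langle g_k,w_k\rangle)g_k$ and $\alpha\sum_kt_k$. Its rank is therefore at most $J+1$, and its spectral norm is at most $\sqrt3$. On $U_0$ this gives
$$\|A-A_0\|_p\le\sqrt3(J+1)^{1/p}+\alpha/90\le2J^{1/p}.$$

Now take $\bar C\in\mathcal C_0$. Write $\bar C=\mathbb E\,C_g$ for a random chain $g$, and let $\bar g_k=\mathbb E\,g_k$. We claim that there is $(u,w)$ with
$$\|(u,w)\|^2\le40,\qquad \bar C(u,w)=(z',\alpha),\qquad\|z'\|\le2\alpha. \tag{9}$$

Suppose first that $\|\bar g_k\|\ge\frac12$ for all $k<J$. Take $w=0$ and $u_k=\bar g_k/(J\|\bar g_k\|^2)$. Then $y'=\alpha$ and $z'_k=\mathbb E[g_kg_{k-1}^\top]u_{k-1}$. Hence $\|z'\|\le\|u\|\le2\alpha$.

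Otherwise, let $k$ be the first index with $\|\bar g_k\|<\frac12$. We have $k\ge1$ because $g_0$ is fixed. Let $G=\mathbb E\,g_kg_k^\top$, and let $g_k'$ be an independent copy of $g_k$. Since $c^2\le\frac34c+\frac14$ for $c\in[-\frac14,1]$, condition (7) gives
$$\|G\|^2=\mathbb E\langle g_k,g_k'\rangle^2\le\tfrac34\|\bar g_k\|^2+\tfrac14\le\tfrac7{16}<\tfrac49 .$$
Hence $\|(I-G)^{-1}\|_\infty\le3$. Set all blocks to zero except
$$u_{k-1}=\bar g_{k-1}/\|\bar g_{k-1}\|^2,\qquad w_k=-(I-G)^{-1}\,\mathbb E[g_kg_{k-1}^\top]\,u_{k-1}.$$
These have norms at most $2$ and $6$, and they give $z'=0$ and $y'=\alpha$. This proves (9).

The point $x=(u,w,0,\alpha)$ lies in $S$, and (9) gives $A_{\bar C}x\in S_{-\alpha/2}$. If $\|C-\bar C\|_p\le\alpha/90$, then $A_C^tx=A_Cx$ is within $7\alpha/90<\alpha/6$ of $A_{\bar C}x$. It therefore lies in $S_{-\alpha/3}$. ∎

**Lemma 7.** *Suppose that $\|C-C_g\|_\infty\le\alpha/90$, and that $x\in S$ satisfies $\sum_{k\ge N}|t_k|\le\frac1{10}$. Then $A_Cx\notin S$.*

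*Proof.* The vector $(z',y')=C_g(u,w)$ is within $\alpha/10$ of $C(u,w)$. If $A_Cx\in S$, then $y'\ge0.4\alpha$ and $\|z'\|\le3.1\alpha$. The first inequality gives $\sum_{k<N}t_k\ge0.3$. On the other hand, $t_k=\langle g_{k+1},z'_{k+1}\rangle$, so
$$\sum_{k<N}t_k\le\sqrt N\,\|z'\|\le3.1/11<0.3 ,$$
a contradiction. ∎

### 4.2. Deterministic Learners

The adversary needs to choose directions orthogonal to the past measurements. The whole sphere would allow this, but it violates (7). The next lemma provides a substitute.

**Lemma 8.** *For $d\ge1$ and $m=5(d+1)$, there is a compact set $\Gamma\subset\mathbb R^m$ of unit vectors that satisfies (7) and meets every subspace of codimension at most $d$.*

*Proof.* Let $\pi_0=(1/m,\dots,1/m)$. Let $\Gamma$ consist of the normalizations of $\pi-\pi_0$, where $\pi$ ranges over the probability vectors with at most $d+1$ nonzero entries. For any two such vectors,
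$$\|\pi-\pi_0\|^2=\|\pi\|^2-\tfrac1m\ge\tfrac4m,\qquad\langle\pi-\pi_0,\pi'-\pi_0\rangle=\langle\pi,\pi'\rangle-\tfrac1m\ge-\tfrac1m .$$
This gives (7) and compactness. For a linear map $\Pi:\mathbb R^m\to\mathbb R^d$, the point $\Pi\pi_0$ lies in the convex hull of $\Pi e_1,\dots,\Pi e_m$. By Carathéodory's theorem, it equals $\Pi\pi$ for one of our vectors $\pi$. So $\Gamma$ meets $\ker\Pi$. ∎

**Theorem 9.** *For all $p\in[2,\infty]$ and $N,T\ge1$, there is a $(T,\delta)$-viable instance with $n=O(N^2)$ and $\kappa=54(121N)^{1/\theta}$ with the following property. For every deterministic learner, there is $A_\star\in U_0$ for which the first $N$ measurements are all unsafe and do not determine $A_\star$.*

*Proof.* Use Lemma 8 with $d=2N$. When the learner makes its $j$-th measurement, $j\le N$, choose $g_j\in\Gamma$ orthogonal to the blocks $u_j,w_j$ of the first $j$ measurement points. At the end, for each $k>N$, choose $g_k\in\Gamma$ orthogonal to the blocks $u_k,w_k$ of all $N$ points. Let $A_\star=A_{C_g}$.

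The $j$-th point then satisfies $\langle g_k,u_k\rangle=\langle g_k,w_k\rangle=0$ for all $k\ge j$. By (8), its image depends only on $g_0,\dots,g_j$. The adversary can therefore report this image at the time of the measurement. Each of the $N$ points has $t_k=0$ for $k\ge N$, so it is unsafe by Lemma 7.

Finally, $g_J$ is subject to at most $N$ constraints, because $u_J=0$. We may replace it by a vector of $\Gamma$ that satisfies them and is also orthogonal to $g_J$. This gives a different matrix with the same data. ∎

**Corollary 10.** *Let $T=1$, and consider all viable instances, in all dimensions, with $\gamma R/\delta\le\kappa$. The optimal worst-case number of unsafe measurements for a deterministic learner lies between $\lfloor(\kappa/54)^\theta/121\rfloor$ and $\lceil(3\kappa)^\theta\rceil$.*

The hard systems satisfy $\|A^j\|_\infty\le4$ for all $j$. The exponent in Theorem 5 is therefore optimal for every fixed $T$ as well.

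### 4.3. Randomized Learners

For the spectral norm, the chain can be drawn in advance and concealed by Gaussian noise.

**Theorem 11.** *Let $p=\infty$. For all $N,T\ge1$, there is a $(T,\delta)$-viable instance with $\kappa=594\sqrt N$ with the following property. For every randomized learner, there is $A_\star\in U_0$ that no $N$ measurements determine and for which, with probability at least $9/10$, the first $N$ measurements are all unsafe.*

*Proof.* Put $\tau=\alpha/400$ and $c=24J/\tau^2$. Choose $a_1,\dots,a_N>0$ successively so that
$$\Big(6\exp\Big(c\sum_{i<j}a_i-\frac{a_j}2\Big)\Big)^{1/2}\le\frac1{20NJ}. \tag{10}$$
These numbers do not depend on $m$, which we take to be large.

*The instance.* Let $\Gamma$ consist of $m^2$ independent uniform points on the unit sphere of $\mathbb R^m$. For $\|v\|\le1$ and $t>0$, the cap $\{g\mid\langle g,v\rangle\ge t\}$ has measure at most $e^{-mt^2/2}$. So (7) holds with probability tending to one. Halfspaces have VC dimension $m+1$, so the Vapnik–Chervonenkis theorem shows that the largest difference between the empirical and true measure of a cap tends to zero in probability. For large $m$, we can thus fix $\Gamma$ so that (7) holds and, for $g$ uniform on $\Gamma$,
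$$\mathbb P\big(\langle g,v\rangle^2>a_j/m\big)\le3e^{-a_j/2}\qquad\text{for all }\|v\|\le1,\ j\le N. \tag{11}$$

Choose $\mathcal C$ to contain the spectral $\alpha/100$-neighborhood of $\mathcal C_0$. Draw $g_1,\dots,g_J$ independently and uniformly from $\Gamma$. Let
$$C_\star=C_g+\sigma\Xi,\qquad\sigma=\tau/\sqrt n,$$
where $\Xi$ is an independent matrix of independent standard Gaussians. For large $m$, the standard bound $\|\Xi\|_\infty<3\sqrt n$ holds with probability at least $19/20$. On that event, $\|C_\star-C_g\|_\infty<\alpha/100$, and $C_\star$ lies in the interior of $\mathcal C$.

*The observations.* Fix the learner's random seed. Extend its rule arbitrarily so that it makes $N$ measurements whatever it observes. By Gram–Schmidt, there are orthonormal vectors $q_1,\dots,q_N$ such that the $(u,w)$-part of the $j$-th point lies in the span of $q_1,\dots,q_j$, and $q_j$ is a function of the vectors $o_i:=C_\star q_i$ with $i<j$. By rotational invariance of $\Xi$, the law of $o_j$ given $g,o_1,\dots,o_{j-1}$ is $\mathcal N(C_gq_j,\sigma^2I)$.

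Let $\omega_{jk}=\max\{\langle g_k,u_k\rangle^2,\langle g_k,w_k\rangle^2\}$, computed from the blocks of $q_j$. Define
$$\mathcal E_j:=\{\omega_{ik}\le a_i/m\ \text{ for all }1\le i\le j\text{ and }k\ge i\}.$$
This event is determined by $g,o_1,\dots,o_{j-1}$.

*A change of measure.* Fix $j\le N$ and $k\ge j$. Let $C_g'$ be the map obtained by putting $g_k=0$ in (8). Let $\mathbb Q$ be the law of $(g,o_1,\dots,o_{j-1})$ when $C'_g$ replaces $C_g$. Under $\mathbb Q$, the vector $q_j$ is independent of $g_k$, so (11) gives
$$\mathbb Q(\omega_{jk}>a_j/m)\le6e^{-a_j/2}.$$

For $i<j$, let $d_i=(C_g-C_g')q_i$. Its only possibly nonzero blocks are $\alpha t_k$, $(t_{k-1}-\langle g_k,w_k\rangle)g_k$, and, if $k<J$, $t_kg_{k+1}$. Since $k-1\ge i$, on $\mathcal E_i$ we have $\|d_i\|^2\le6a_i/m$. As $n\le4Jm$, this gives $\|d_i\|^2/\sigma^2\le ca_i$.

The likelihood ratio $\mathcal L=d\mathbb P/d\mathbb Q$ is a product of Gaussian factors, one for each $i<j$. Under $\mathbb Q$, the $i$-th factor has conditional second moment $\exp(\|d_i\|^2/\sigma^2)$. Integrating out $o_{j-1},\dots,o_1$ in turn gives
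$$\mathbb E_{\mathbb Q}\big[\mathcal L^2\,\mathbf 1_{\mathcal E_{j-1}}\big]\le\exp\Big(c\sum_{i<j}a_i\Big).$$
By Cauchy–Schwarz and (10),
$$\mathbb P\big(\mathcal E_{j-1}\cap\{\omega_{jk}>a_j/m\}\big)\le\frac1{20NJ}.$$
A union bound over $j$ and $k$ yields $\mathbb P(\mathcal E_N)\ge19/20$.

*Conclusion.* On $\mathcal E_N$, every measurement point has $|t_k|\le8(\sum_ia_i/m)^{1/2}$ for all $k\ge N$. For large $m$, this is at most $1/(10J)$. By Lemma 7, with probability at least $9/10$, the map $C_\star$ is interior to $\mathcal C$ and all $N$ measurements are unsafe.

This holds for every seed. By averaging, some fixed interior $C_\star$ makes all $N$ measurements unsafe with probability at least $9/10$ over the seed. An interior point of $\mathcal C$ is not determined by $N<2Jm$ measurements. ∎

### 4.4. The Value of Adaptivity, Convexity, and Viability

**Proposition 12.** *Let $T=1$. In each of the following settings, there are instances with $\kappa=O(1)$ and arbitrarily large $n$ on which every deterministic learner makes $\Omega(n)$ unsafe measurements in the worst case:*

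1. *$U_0$ is a viable polytope, but the measurement points are fixed in advance;*
2. *$U_0$ is viable, but need not be convex;*
3. *$U_0$ is a polytope, but only $A_\star$ is promised to be viable.*

*Proof.* For the first setting, use Section 4.1 with $N=1$ and Lemma 8 with $d=2N'$, so that $n=O(N')$. Choose each $g_k$, $k\ge1$, orthogonal to the blocks $u_k,w_k$ of the first $N'$ points. As in the proof of Theorem 9, these measurements are all unsafe and do not determine $A_\star$.

For the other two settings, let $S=P_1\times[\frac12,\frac32]$, where $\mathbb B\subseteq P_1\subseteq2\mathbb B$ is a polytope in $\mathbb R^{n-1}$. Let $A_a(u,y)=(0,\langle a,u\rangle)$. For a unit vector $a$, the point $(a,1)$ shows that $A_a$ is $(1,\frac12)$-viable. Take $U_0=\{A_a\mid\|a\|=1\}$ in the second setting and $U_0=\{A_a\mid a\in P_1\}$ in the third. In both, $\kappa\le10$.

Answer each of the first $n-2$ measurements with $0\notin S$. Some unit vector $a$ is orthogonal to all their $u$-parts, and both $A_a$ and $A_{-a}$ agree with these answers. ∎

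## 5. Finding Certified Measurements for Nonlinear Systems

Let $T=1$, and suppose now that $x_{t+1}=f_\star(x_t)$, where
$$f_\star(x)=A_\star x+\psi_\star(x),\qquad A_\star\in U_0,\qquad\|\psi_\star(x)\|\le\eta\quad\forall x\in S .$$
Finitely many measurements cannot determine $f_\star$. They can still produce a full-dimensional set of certified points, from which safe exploration may proceed. We run steps 1 and 2 of Algorithm 1 with $U=U_0$ throughout, using the observation $f_\star(X_\ell)$ in place of $A_\star X_\ell$.

**Theorem 13.** *Suppose that $U_0$ is $(1,\delta)$-viable, $\delta>4\eta$, and $\|A_\star-A_0\|_p\le\gamma$. Let*
$$K=\Big\lceil\Big(\frac{3\gamma R}{\delta-4\eta}\Big)^\theta\Big\rceil,\qquad\beta=\gamma K^{-1/p}.$$
*After $K$ measurements, every $x\in S$ within distance $\delta/(20\Lambda)$ of their average $\bar x$ is one-step safe under all maps of the above form that agree with the data.*

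*Proof.* Take $F_\star$ as in the proof of Theorem 5, and let $\Phi_\ell$ be the potential after $\ell$ rounds. Then $\sqrt{\Phi}$ is the norm of the pair $(D,\sqrt2R(F_\star-B))$. In each round, the nonlinear term moves this pair by at most $\sqrt3\eta$ from where the linear update would put it. Lemma 4 therefore gives
$$\sqrt{\Phi_{\ell+1}}\le\sqrt{\Phi_\ell+6\beta^2R^2}+\sqrt3\eta .$$
By induction and the triangle inequality in $\mathbb R^2$, we get $\sqrt{\Phi_K}\le\sqrt{\Phi_0+6K\beta^2R^2}+\sqrt3\eta K$. As in (6), it follows that
$$\|D\|/K\le\tfrac{\sqrt8}3(\delta-4\eta)+\sqrt3\eta .$$

Let $\bar y\in S_{-\delta}$ be the average of the targets $Y_\ell$. For any consistent map $f(x)=Ax+\psi(x)$,
$$f(x)-\bar y=A(x-\bar x)+\frac DK+\psi(x)-\frac1K\sum_\ell\psi(X_\ell).$$
Since $2+\sqrt3<4\sqrt8/3$, the norm of this vector is at most $\frac{\delta}{20}+\frac{\sqrt8}3\delta<\delta$. Hence $f(x)\in S$. ∎
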